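# The Critical Discount Factor of a Regularizer in Actor-Critic Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularized actor-critic method puts the regularizer into the critic's target, so the critic's error grows with the temperature. We ask when strong regularization nevertheless guarantees convergence with arbitrary linear features. We prove that every regularizer has a critical discount factor. Below it, a high enough temperature gives global convergence with probability one on every problem. Above it, the regularizer alone can trap the algorithm at every temperature. For entropy the critical value is zero. We construct regularizers whose critical value is arbitrarily close to one, and show that their exponential growth rate is asymptotically the smallest possible.

## 1 Introduction

Suttle, Yang, Zhang and Liu [8] study a two-timescale actor-critic method for the regularized Markov decision processes of [3]. They show that, for a fixed policy, a linear temporal-difference (TD) critic converges under a general regularizer. The limit contains a projected copy of that regularizer. The actor therefore meets the regularizer twice: exactly, as a restoring force, and approximately, through the critic. Both effects are proportional to the temperature. Which is stronger? In particular, *if the reward is zero, can the algorithm minimize its own regularizer?*

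High temperature is a familiar route to convergence. On-policy control with linear features converges when the policy depends on the action values with a small enough Lipschitz constant [6, 7, 14], but the TD targets in those results contain no regularizer. With entropy in the target, Zorba, Šiška and Szpruch [13] prove convergence when the action values of every policy are realizable. They also bound the feedback between the entropy term and the critic under a feature-dependent smallness condition on the discount factor.

The closest positive result is by van der Laan and Kallus [10], who need only the optimal action values to be realizable. They prove local contraction of a reweighted soft fitted Q-iteration, and a global contraction bound at high temperature. For the latter, their value class stays bounded as the temperature grows, so their policy class shrinks to a point. We keep the policy class fixed. On the negative side, bad fixed points are known for greedy or nearly greedy control [5, 11] and for actor-critic under partial observation [4]. Those examples are driven by the reward. Side effects of entropy in the critic were studied empirically in [12].

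We know of no earlier work that determines which regularizers stabilize actor-critic learning. Sections 2 and 3 give the setting and the algorithm. Section 4 defines the critical discount factor and estimates it by one explicit index. Section 5 proves that it separates convergence from failure. Section 6 shows that entropy maximization can drive the entropy almost to zero at any discount factor. It also finds the sharp radius within which realizability of the optimum suffices, and gives regularizers that work for long horizons.

## 2 Regularized Markov Decision Processes

### 2.1 Markov Decision Processes

Consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $n=|\mathcal A|\ge2$ and $\gamma\in(0,1)$. Let $\Delta$ be the open probability simplex on $\mathcal A$. A policy assigns a distribution $\pi_s\in\Delta$ to each state.

**Assumption 2.1.** The state chain is irreducible and aperiodic under every such policy.

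Once a policy is fixed, expectations refer to a stationary transition $(s,a,s',a')$. For a function $f(s,a)$, write
$$\bar f(s)=\sum_a\pi_s(a)f(s,a),\qquad \tilde f=f-\bar f,\qquad f'=f(s',a'),\qquad \|f\|^2=E[f^2].$$
We write $\operatorname{sd}$ for standard deviation and $|\cdot|$ for the Euclidean norm.

### 2.2 Regularizers

A *regularizer* is a $C^2$ function $\Omega:\Delta\to[0,\infty)$ that has positive definite Hessian along $\Delta$ and vanishes at some $u\in\Delta$. Its gradient is defined up to a constant vector. Let $g(p)$ be the version with mean zero under $p$, and put $\sigma(p)^2=\sum_ap_ag_a(p)^2$.

By the inverse function theorem, $Z=\{g(p)+c\mathbf 1:p\in\Delta,\ c\in\mathbb R\}$ is open, and the greedy map
$$G(z)=\arg\max_p\{\langle p,z\rangle-\Omega(p)\}$$
is $C^1$ on $Z$.

**Assumption 2.2.** $Z$ is star-shaped about the origin.

This holds for $|p-u|^2$. It also holds, with $Z=\mathbb R^n$, when the gradient blows up at the boundary. *Entropy regularization* means $\Omega(p)=\mathrm{KL}(p\|u)$ with $u$ uniform; then $G$ is the softmax.

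The *index* of $\Omega$ is
$$\kappa=\sup_{p\ne u}\kappa(p)\in(0,\infty],\qquad \kappa(p)=\frac{\Omega(p)}{\sigma(p)}.$$
This is a Łojasiewicz-type constant in the Fisher metric. It is unchanged by scaling $\Omega$.

At temperature $\tau>0$, the value of a policy is
$$v_\pi(s)=E\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\tau\Omega(\pi_{s_t})\big)\,\Big|\,s_0=s\Big].$$
The optimal values satisfy $q^*=r+\gamma Pv^*$ and $v^*(s)=\sup_p\{\langle p,q^*(s,\cdot)\rangle-\tau\Omega(p)\}$ [3]. If $r=0$, then $q^*=0$ and the constant policy $u$ is optimal.

## 3 Actor-Critic Algorithm for Regularized MDPs

The critic is $q_\omega=\phi^\top\omega$. The actor is $\pi_{\theta,s}=G(\psi(s,\cdot)^\top\theta)$, with $\theta\in U$. The features $\phi$ and $\psi$ need not be related.

**Assumption 3.1.** The components of $\phi$ are linearly independent, and their span $\mathcal Q$ contains the constants.

**Assumption 3.2.** $U$ is compact and convex, and $\psi(s,\cdot)^\top\theta\in Z$ for all $s$ and all $\theta\in U$. No nonzero vector $\theta$ makes $\psi^\top\theta$ a function of the state alone.

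Including the constants makes the normalization $\Omega(u)=0$ harmless. Take positive nonincreasing stepsizes with $\beta_t\le\alpha_t$, $\sum\beta_t=\infty$, $\sum\alpha_t^2<\infty$ and $\beta_t/\alpha_t\to0$. Along one trajectory with $a_t\sim\pi_{\theta_t,s_t}$, the updates are
$$
\begin{aligned}
\delta_t&=r(s_t,a_t)+\gamma\big[\bar q_{\omega_t}(s_{t+1})-\tau\Omega(\pi_{\theta_t,s_{t+1}})\big]-q_{\omega_t}(s_t,a_t),\\
\omega_{t+1}&=\Gamma_W\big(\omega_t+\alpha_t\delta_t\phi(s_t,a_t)\big),\\
\theta_{t+1}&=\Gamma_U\big(\theta_t+\beta_t\tilde\psi_t\,[q_{\omega_t}(s_t,a_t)-\tau\tilde\psi_t^\top\theta_t]\big).
\end{aligned}\tag{1}
$$
Here $\tilde\psi_t=\tilde\psi(s_t,a_t)$, bars and tildes refer to $\pi_{\theta_t}$, and $\Gamma$ is Euclidean projection. The closed ball $W$ contains all the critic fixed points $\omega(\theta)$ defined below.

The critic is that of [8, Section 4], except that we average over the next action and project onto $W$. For entropy, $\tilde\psi=\nabla_\theta\log\pi_\theta$, so the actor is the policy gradient step of [8] with a baseline. For other regularizers we keep the same formula. It regresses the actor's centered scores on $q_\omega/\tau$.

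Write $\Omega_\pi(s)=\Omega(\pi_s)$. The critic's fixed point for $\pi$ is the function $\hat q\in\mathcal Q$ with
$$E\big[f\,(r+\gamma\hat q'-\gamma\tau\Omega_\pi'-\hat q)\big]=0\qquad\text{for all }f\in\mathcal Q.\tag{2}$$
It exists and is unique because $E[f(f-\gamma f')]\ge(1-\gamma)\|f\|^2$. For $\pi=\pi_\theta$, write $\hat q=\phi^\top\omega(\theta)$. The actor's mean field is
$$h(\theta)=E\big[\tilde\psi\,(\hat q-\tau\tilde\psi^\top\theta)\big].$$
Both $\omega(\cdot)$ and $h$ are $C^1$ near $U$.

We say that an event holds *with high probability* if, for every $\omega_0\in W$ and $s_0$, its probability tends to one when the stepsizes are replaced by $\alpha_{t+T},\beta_{t+T}$ and $T\to\infty$.

## 4 Policy Evaluation and the Gain of a Regularizer

The actor sees only the differences between actions in the critic's output. We first bound the differences that a state-dependent cost can create. The argument adapts the Pythagorean estimate of Tsitsiklis and Van Roy [9]. Put
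$$\kappa_-(\gamma)=\frac{\sqrt{1-\gamma^2}}{\gamma},\qquad \kappa_+(\gamma)=\frac{\sqrt{2(1-\gamma)\big(1+\sqrt{1-\gamma^2}\big)}}{\gamma}.$$
Both are asymptotic to $\sqrt{2(1-\gamma)}$ as $\gamma\to1$.

**Lemma 4.1.** *Suppose $e\in\mathcal Q$ and $c:\mathcal S\to\mathbb R$ satisfy $E[f(\gamma e'-\gamma c'-e)]=0$ for all $f\in\mathcal Q$. Then $\|\tilde e\|\le\operatorname{sd}(c)/\kappa_-(\gamma)$. If $P$ does not depend on the action, then $\|\tilde e\|\le\gamma\operatorname{sd}(c)/(2\sqrt{1-\gamma})$.*

*Proof.* Let $x=\|\tilde e\|$ and $y=\operatorname{sd}(\bar e)$. Taking $f=e-E[e]$ gives
$$x^2+y^2=\operatorname{Var}(e)=\gamma\operatorname{Cov}(e,\bar e'-c').$$
By stationarity and two applications of Cauchy–Schwarz,
$$\sqrt{1-\gamma^2}\,x+\gamma y\le\sqrt{x^2+y^2}\le\gamma y+\gamma\operatorname{sd}(c).$$
This proves the first bound. If $P$ ignores the action, we may replace $e$ by $\bar e$ in the covariance. Then $x^2\le\gamma y\operatorname{sd}(c)-(1-\gamma)y^2$, and we maximize over $y$. ∎

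Now take $r=0$ and $\tau=1$. For a policy $\pi\not\equiv u$, let $g_\pi(s,a)=g_a(\pi_s)$. Define the *gain* of $(P,\mathcal Q,\pi)$ as $E[g_\pi\hat q]/\|g_\pi\|^2$. For $\pi=\pi_\theta$ we have $g_\pi=\tilde\psi^\top\theta$, so
$$\langle\theta,h(\theta)\rangle=(\text{gain}-1)\,\|g_\pi\|^2.\tag{3}$$
A gain above one therefore means that the critic overpowers the restoring force. Let $M(\gamma)$ be the supremum of the gain over all finite state spaces and all admissible $P$, $\mathcal Q$ and $\pi$.

**Theorem 4.2.** *For every regularizer and every $\gamma\in(0,1)$:*

*(a) $\kappa/\kappa_+(\gamma)\le M(\gamma)\le\kappa/\kappa_-(\gamma)$. For each $p\neq u$, policies taking only the values $p$ and $u$ give gains arbitrarily close to $\kappa(p)/\kappa_+(\gamma)$.*

*(b) Over kernels that ignore the action, the supremum of the gain is exactly $\gamma\kappa/(2\sqrt{1-\gamma})$. Two states suffice to approach it.*

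*(c) $(1+1/\gamma)M(\gamma)$ is nondecreasing in $\gamma$.*

The proof is in Appendix A.1. Define the *critical discount factor*
$$\gamma_c=\inf\{\gamma\in(0,1):M(\gamma)\ge1\}.$$
By (c), $M<1$ below $\gamma_c$ and $M>1$ above it. Parts (a) and (b) give
$$\frac1{\sqrt{1+\kappa^2}}\le\gamma_c\le\frac2{1+\sqrt{1+\kappa^2}}.\tag{4}$$
So $\gamma_c<1$ always, and $\gamma_c=0$ exactly when $\kappa=\infty$. The index determines the critical horizon $\gamma_c/(1-\gamma_c)$ within a factor of two. For finite $\kappa$, part (a) also gives $\kappa_-(\gamma_c)\le\kappa\le\kappa_+(\gamma_c)$. Hence
$$1-\gamma_c=(1+o(1))\,\kappa^2/2\qquad\text{as }\kappa\to0,$$
uniformly over regularizers and numbers of actions.

## 5 Policy Improvement with General Regularizers

We can now state the main result.

**Theorem 5.1.**

*(a) Let $\gamma<\gamma_c$. Fix any MDP, any features, and any $U$ with $0$ in its interior. For all sufficiently large $\tau$ there is a point $\theta_\tau$ such that the iterates (1) converge a.s. to $(\theta_\tau,\omega(\theta_\tau))$ from every initial condition. Moreover,*
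$$\|v^*-v_{\pi_{\theta_\tau}}\|_\infty=O(1/\tau).$$
*If $r=0$, convergence holds for every $\tau>0$, with $\theta_\tau=0$.*

*(b) Let $\gamma>\gamma_c$. There are a kernel $P$, two critic features, one actor feature, an interval $U$ with $0$ in its interior, a nonempty open set of initial values $\theta_0$, and $c>0$, such that with high probability*
$$\liminf_t\|v^*-v_{\pi_{\theta_t}}\|_\infty\ge c\tau.$$
*This holds for every $\tau>0$ if $r=0$. For any other fixed reward it holds for all sufficiently large $\tau$.*

*(c) Within the class of kernels that ignore the action, (a) and (b) hold with $\gamma_c$ replaced by $2/(1+\sqrt{1+\kappa^2})$. Two states then suffice in (b).*

*Proof.* By linearity of (2), $h=\tau h_0+h_1$. Here $h_0$ is the mean field for $r=0$ and $\tau=1$, while $h_1$ is linear in $r$ and independent of $\tau$. We check the drift condition of Lemma A.1.

(a) By Assumption 3.2 and compactness, $E[\tilde\psi\tilde\psi^\top]$ is uniformly positive definite on $U$. Since $M(\gamma)<1$, equation (3) gives $c>0$ with
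$$\langle\theta,h_0(\theta)\rangle\le-2c|\theta|^2\qquad\text{on }U.\tag{5}$$
If $r=0$, apply Lemma A.1(i) with $K=\{0\}$.

For general $r$, put $F=h_0+h_1/\tau$. Since $h_0(0)=0$, (5) implies $x^\top Dh_0(0)x\le-2c|x|^2$. So there is a fixed closed ball $B\subset U$ about $0$ on which $x^\top DF\,x\le-c|x|^2$ for all large $\tau$. Also,
$$\langle\theta,F(\theta)\rangle\le-2c|\theta|^2+|\theta|\max_U|h_1|/\tau.$$
For large $\tau$ this is negative on $\partial B$. By Brouwer's theorem, $F$ has a zero $\theta_\tau\in B$, and the same inequality gives $|\theta_\tau|=O(1/\tau)$.

On $B$ we have $\langle\theta-\theta_\tau,F(\theta)\rangle\le-c|\theta-\theta_\tau|^2$. On $U\setminus B$ this inner product is at most $-2c|\theta|^2+O(1/\tau)$, which is negative for large $\tau$. Lemma A.1(i) with $K=\{\theta_\tau\}$ gives convergence.

Finally, $\|q^*\|_\infty\le\|r\|_\infty/(1-\gamma)$ for every $\tau$. So the optimal policy $G(q^*/\tau)$ and $\pi_{\theta_\tau}$ are both within $O(1/\tau)$ of $u$. Their unregularized values differ by $O(1/\tau)$, and both have $\tau\Omega_\pi=O(1/\tau)$.

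(b) Choose $(P,\mathcal Q,\pi)$ with gain above one. Replacing $\mathcal Q$ by $\operatorname{span}\{1,\hat q\}$ leaves $\hat q$ unchanged. Take $\psi=g_\pi$, so that $\theta=0$ gives the policy $u$ and $\theta=1$ gives $\pi$. Let $U$ be any admissible interval containing $1$ and a neighborhood of $0$. One exists by Assumption 2.2.

By (3), $h_0(1)>0$, so $h_0>0$ on some interval $[1-\epsilon,1]$. Then $h>0$ there, for every $\tau$ if $r=0$ and for large $\tau$ otherwise. Apply Lemma A.1(ii) with $K=U\cap[1,\infty)$. From any $\theta_0>1-\epsilon$, we get $\liminf\theta_t\ge1$ with high probability.

For $\theta>0$, the point $G(\theta z)$ maximizes $\langle p,z\rangle-\Omega(p)/\theta$. Hence $\Omega(G(\theta z))$ is nondecreasing in $\theta$. At a state with $\pi_s\ne u$, every $\theta\ge1$ in $U$ therefore satisfies
$$v^*(s)-v_{\pi_\theta}(s)\ge\tau\Omega(\pi_s)-\frac{2\|r\|_\infty}{1-\gamma}.$$

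(c) Repeat both arguments using Theorem 4.2(b). ∎

When $r=0$, the examples in (b) represent both the optimal policy and its action values exactly. Enlarging $U$ does not remove the trap. Deleting $\Omega$ from the critic's target would make the gain zero, so that term is the sole cause of the failure.

## 6 Policy Improvement with Entropy and Its Alternatives

### 6.1 Entropy

As $p$ approaches a vertex, $\mathrm{KL}(p\|u)\to\log n$ while $\sigma(p)^2\le\sum_ap_a\log^2p_a\to0$. Thus entropy has $\kappa=\infty$ and $\gamma_c=0$. The failure can be almost total.

**Theorem 6.1.** *For every $\gamma\in(0,1)$ and $\epsilon>0$, there are a two-state MDP with zero reward and action-independent transitions, and features $\psi=f$, $\phi=(1,f)$, with the following property. At every temperature, from a nonempty open set of initial values, with high probability the stationary mean entropy of $\pi_{\theta_t}$ is eventually below $\epsilon$.*

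*Proof.* The state is $i\in\{0,1\}$. At each step it is redrawn from Bernoulli$(m)$ with probability $\eta\in(0,1)$, and otherwise stays put. Let the policy be $u$ at $0$ and $p$ at $1$. Let $f(i,a)=i(x_a-b)$, where $x$ has mean zero and variance $V$ under $p$.

For $\tau=1$, equation (2) shows that the coefficient $w$ of $f$ in $\hat q$ satisfies
$$w\,[\operatorname{Var}f-\gamma\operatorname{Cov}(f,f')]=-\gamma\operatorname{Cov}(f,\Omega_\pi').\tag{6}$$
Here $\operatorname{Var}f=m(1-m)b^2+mV$ and $\operatorname{Cov}(i,i')=(1-\eta)m(1-m)$. With $\gamma_1=\gamma(1-\eta)$, we obtain
$$w=\frac{\gamma_1b\,\Omega(p)}{(1-\gamma_1)b^2+V/(1-m)}.\tag{7}$$

Take $x=g(p)$. Then $\tilde f=g_\pi$ and the gain is $w$. Its maximum over $b$ is $\frac12\gamma_1\kappa(p)\sqrt{(1-m)/(1-\gamma_1)}$. Choose $m$ with $(1-m)\log n<\epsilon/2$. Then choose $p$ so close to a vertex that this maximum exceeds one and the entropy of $p$ is below $\epsilon/2$. The features $f$ and $g_\pi$ define the same actor, so the proof of Theorem 5.1(b) applies. ∎

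The mechanism is a confusion between states and actions. State $1$ has low entropy and a low mean value of $f$, so the critic learns that large $f$ is good. The actor then favors the action with the largest $f$, which keeps the entropy low. Any $\eta$ works. Taking $\eta>1-\gamma$ gives a kernel of the restart form used in [8]. The example also shows that the identification of $h$ with the true gradient in [8, Section 5] fails in general, since here they point in opposite directions.

For long horizons, the collapse can start close to the optimum. Take actions $a=\pm1$, $m=1/2$, $H=1/(1-\gamma_1)\ge400$, and $f=i(a-1-\sqrt H)$. For $\theta>0$, formula (7) applies with $b\in[\sqrt H,\sqrt H+1]$, $V\le1$, and
$$\Omega(p)=\int_0^\theta y\operatorname{sech}^2y\,dy\ge0.327\min(\theta^2,1).$$
The inequality holds because the integral increases, its ratio to $\theta^2$ decreases, and its value at $1$ exceeds $0.327$. Hence $w>0.1\sqrt H\min(\theta^2,1)$. Since $h=\tau V(w-\theta)/2$, we have $h>0$ on $[10/\sqrt H,\sqrt H/10]$. If $U$ contains this interval and $\theta_0=10/\sqrt H$, then $\liminf\theta_t\ge\sqrt H/10$ with high probability.

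Entropy is safe in a small enough region, and we can find its size.

**Theorem 6.2.** *Use entropy regularization at any $\tau>0$. Suppose that $q^*\in\mathcal Q$ and that the optimal policy is $\pi^*=\pi_{\theta^*}$ with $\theta^*\in U$. Let*
$$R=\max_{\theta\in U}\|\psi^\top(\theta-\theta^*)\|_\infty.$$
*If $Re^R<2\kappa_-(\gamma)$, then $\theta_t\to\theta^*$ a.s. Conversely, if $R/\cosh R>2\kappa_+(\gamma)$, there is such an instance of radius $R$ on which convergence to $\theta^*$ fails with high probability from an open set of initial values. The largest radius that guarantees convergence is therefore $(1+o(1))\sqrt{8(1-\gamma)}$ as $\gamma\to1$.*

*Proof.* Fix $\pi=\pi_\theta$. Put $e=\hat q-q^*$, $x=\tilde\psi^\top(\theta-\theta^*)$ and $c(s)=\tau\mathrm{KL}(\pi_s\|\pi_s^*)$. From $q^*=v^*+\tau\log(\pi^*/u)$ we get
$$\overline{q^*}-\tau\Omega_\pi=v^*-c,\qquad \widetilde{q^*}=\tau\tilde\psi^\top\theta^*.$$
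Subtracting the Bellman equation from (2) shows that $(e,c)$ satisfies the hypothesis of Lemma 4.1. Therefore
$$\langle\theta-\theta^*,h(\theta)\rangle=E[x\tilde e]-\tau\|x\|^2\le\|x\|\,\|c\|/\kappa_-(\gamma)-\tau\|x\|^2.\tag{8}$$

Fix a state, and let $\varphi(t)=\log E_{\pi_s}\exp(-tx)$ and $V=E_{\pi_s}x^2$. Then $\varphi(0)=\varphi'(0)=0$ and $\varphi(1)=\mathrm{KL}(\pi_s\|\pi^*_s)$. The second derivative $\varphi''(t)$ is the variance of $x$ under the tilted law. The values of $x$ lie in an interval of length $2R$. So for $t\in[0,1]$, this variance is at most both $R^2$ and $e^{2R}V$, and hence at most $Re^R\sqrt V$. It follows that $\|c\|\le\frac12\tau Re^R\|x\|$. Thus (8) is negative for $\theta\ne\theta^*$, and Lemma A.1(i) applies.

For the converse, take actions $\pm1$ and $p_a\propto e^{Ra}$. Then $\sigma(p)=R/\cosh R$ and $\Omega(p)\ge R^2/(2\cosh^2R)$, so $\kappa(p)>\kappa_+(\gamma)$. Theorem 4.2(a) gives a policy with values in $\{p,u\}$ and gain above one. Set $\psi(s,a)=Ra$ where $\pi_s=p$, and $\psi=0$ elsewhere. Take $r=0$ and $U=[-1,1]$. Then $\theta^*=0$, and the proof of Theorem 5.1(b) applies. ∎

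For comparison, the contraction region in [10, Theorem 1] corresponds to the bound $\|q-q^*\|_\infty/\tau<\frac14\log(1/\gamma)$, which has order $1-\gamma$. Their algorithm is different, and their radius restricts the initial point, whereas ours restricts the constraint set.

### 6.2 Other Regularizers

Let $\rho(p)=2\arccos\sum_a\sqrt{p_au_a}$ be the Fisher distance from $u$.

**Theorem 6.3.**

*(a) Every regularizer with bounded gradient has $\gamma_c=0$. The Tsallis regularizer $n^{1-\nu}-\sum_ap_a^\nu$, with $0<\nu<1$, has $\gamma_c>0$ exactly when $\nu\le1/2$. The log barrier $\mathrm{KL}(u\|p)$ has $\gamma_c\ge3/4$.*

*(b) For $\lambda>0$, the function $\Omega_\lambda=\cosh(\lambda\rho)-1$ is a bounded, strongly convex regularizer with $\kappa\le1/\lambda$. Thus $\gamma<\gamma_c$ whenever $\lambda>1/\kappa_-(\gamma)$, for any number of actions.*

*(c) Let $\Omega$ be any regularizer with $\gamma<\gamma_c$, and put $\mu(t)=\min_{\rho(p)=t}\Omega(p)$. If $0<t_1<t_2$ and $\{\rho\le t_2\}$ is compact in $\Delta$, then*
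$$\mu(t_2)\ge\mu(t_1)\exp\big((t_2-t_1)/\kappa_+(\gamma)\big).$$

The sufficient growth rate in (b) and the necessary rate in (c) are both asymptotic to $1/\sqrt{2(1-\gamma)}$.

*Proof.* (a) With a bounded gradient, $\sigma\to0$ at a vertex while $\Omega$ stays away from zero.

For the Tsallis regularizer,
$$\sigma^2=\nu^2\Big[\sum_ap_a^{2\nu-1}-\Big(\sum_ap_a^\nu\Big)^2\Big].$$
If $\nu>1/2$, this tends to zero at a vertex. If $\nu<1/2$, it tends to infinity at the boundary. If $\nu=1/2$, its boundary limits are at least $1/4$. In the last two cases $\kappa<\infty$, because $\Omega$ is bounded and $\kappa(p)=O(|p-u|)$ near $u$.

For the log barrier, Jensen's inequality gives
$$\sigma^2=\sum_au_a^2/p_a-1\ge e^\Omega-1\ge\Omega+\tfrac12\Omega^2+\tfrac16\Omega^3\ge\tfrac97\Omega^2.$$
Now use (4).

(b) Let $\ell=1-\sum_a\sqrt{p_au_a}\in[0,1)$. This function is strongly convex, and its gradient blows up at the boundary. We have $\rho^2=16\arcsin^2\sqrt{\ell/2}=8\ell+\cdots$, a power series in $\ell$ with positive coefficients and radius of convergence $2$. Thus $\Omega_\lambda=F(\ell)$ with $F$ smooth on $[0,1]$, $F'\ge4\lambda^2$ and $F''\ge0$. So $\Omega_\lambda$ is a bounded, strongly convex regularizer with $Z=\mathbb R^n$.

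Direct calculation gives $\operatorname{Var}_p(\nabla\ell)=\frac14(1-(1-\ell)^2)$, and hence $\operatorname{Var}_p(\nabla\rho)=1$ for $p\ne u$. Therefore $\sigma=\lambda\sinh(\lambda\rho)$ and $\kappa(p)=\tanh(\lambda\rho/2)/\lambda$.

(c) Theorem 4.2(a) gives $\kappa<\kappa_+(\gamma)$. Start the flow $\dot p_a=-p_ag_a(p)$ at a minimizer of $\Omega$ on $\{\rho=t_2\}$. Since $\Omega$ increases strictly along rays from $u$, the set $\{\Omega\le\mu(t_2)\}$ lies in the compact set $\{\rho\le t_2\}$. Along the flow $\dot\Omega=-\sigma^2$, so the flow stays in this set and converges to $u$. By Cauchy–Schwarz, $|\dot\rho|\le\sigma$. Hence
$$-\frac{d}{dt}\log\Omega=\frac{\sigma^2}{\Omega}\ge\frac{\sigma}{\kappa}\ge\frac{|\dot\rho|}{\kappa}.$$
Integrate until $\rho=t_1$. ∎

## 7 Conclusion

Whether strong regularization stabilizes a linear actor-critic on every problem depends on the shape of the regularizer and on the discount factor. Entropy can fail at every discount factor, and no regularizer succeeds at all of them. For any given horizon, a regularizer with fast enough exponential growth succeeds.

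Some questions remain open. For general kernels we determine $\gamma_c$ only within the bounds of Section 4, which match asymptotically as $\kappa\to0$. The temperature needed in Theorem 5.1(a) depends on the instance. For regularizers other than entropy, our convergence result concerns the regression actor in (1), and we have not proved it for the policy gradient actor.

## References

[1] A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.

[2] V. S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 1997.

[3] M. Geist, B. Scherrer and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.

[4] I. Gözel. Learning suffers more than the policy class under partial observability: a closed-form analysis. arXiv:2608.07228.

[5] P. Mehta and S. Meyn. Optimistic training and convergence of Q-learning. arXiv:2602.06146.

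[6] F. S. Melo, S. P. Meyn and M. I. Ribeiro. An analysis of reinforcement learning with function approximation. *ICML*, 2008.

[7] T. J. Perkins and D. Precup. A convergent form of approximate policy iteration. *NIPS*, 2002.

[8] W. Suttle, Z. Yang, K. Zhang and J. Liu. A convergence result for regularized actor-critic methods. arXiv:1907.06138.

[9] J. N. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control*, 1999.

[10] L. van der Laan and N. Kallus. Soft fitted Q-iteration without Bellman completeness: occupancy reweighting and temperature annealing. arXiv:2512.23927.

[11] K. Young and R. S. Sutton. Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15268.

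[12] H. Yu, H. Zhang and W. Xu. Do you need the entropy reward (in practice)? arXiv:2201.12434.

[13] D. Zorba, D. Šiška and L. Szpruch. Mirror descent actor-critic methods for entropy regularised MDPs in general spaces: stability and convergence. arXiv:2602.10838.

[14] S. Zou, T. Xu and Y. Liang. Finite-sample analysis for SARSA with linear function approximation. *NeurIPS*, 2019.

## A Appendix

### A.1 Proof of Theorem 4.2

*Upper bounds.* Apply Lemma 4.1 with $e=\hat q$ and $c=\Omega_\pi$. Since $g_\pi$ is centered at each state, $E[g_\pi e]\le\|g_\pi\|\,\|\tilde e\|$. Also $\operatorname{sd}(\Omega_\pi)\le\|\Omega_\pi\|\le\kappa\|g_\pi\|$. This gives the upper bounds in (a) and (b).

*Lower bounds.* Fix $p\ne u$, an integer $k\ge0$, and $m,\eta,\zeta\in(0,1)$. A state is $(i,a_{-1},\dots,a_{-k})$. The bit $i$ is redrawn from Bernoulli$(m)$ with probability $\eta$ at each step, and otherwise stays put. The other coordinates record the last $k$ actions. Every $(k+1)$-step transition has positive probability, so Assumption 2.1 holds.

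Let the policy be $p$ when $i=1$ and $u$ when $i=0$. Writing $a_0$ for the current action, take $\mathcal Q=\operatorname{span}\{1,f\}$ with
$$f=i\Big(-b+\sum_{j=0}^k\zeta^jg_{a_{-j}}(p)\Big),\qquad b>0.$$
Then $\tilde f=g_\pi$, so the gain is the coefficient $w$ given by (6).

Let $\eta\to0$. Over any $k+2$ consecutive times, the stationary law converges to one in which $i$ is a constant Bernoulli$(m)$ variable and, given $i=1$, the actions are independent with law $p$. Thus
$$
\begin{aligned}
\operatorname{Var}f&\to m(1-m)b^2+m\sigma(p)^2\sum_{j=0}^k\zeta^{2j},\\
\operatorname{Cov}(f,f')&\to m(1-m)b^2+m\sigma(p)^2\sum_{j=0}^{k-1}\zeta^{2j+1},\\
\operatorname{Cov}(f,\Omega'_\pi)&\to-m(1-m)\,b\,\Omega(p).
\end{aligned}
$$
Put $c_k=\sum_{j\le k}\zeta^{2j}-\gamma\sum_{j<k}\zeta^{2j+1}>0$. Then
$$w\to\frac{\gamma b\,\Omega(p)}{(1-\gamma)b^2+c_k\sigma(p)^2/(1-m)}.$$
The maximum of this limit over $b$ is
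$$\frac{\gamma\kappa(p)}2\sqrt{\frac{1-m}{(1-\gamma)c_k}}.$$

Now let $m\to0$. For $k=0$ there are two states, the kernel ignores the action, and $c_0=1$. This proves (b). For (a), choose $\zeta=\gamma/(1+\sqrt{1-\gamma^2})$ and let $k\to\infty$. Then
$$c_k\to\frac{1-\gamma\zeta}{1-\zeta^2}=\frac{1+\sqrt{1-\gamma^2}}2,$$
and the gain approaches $\kappa(p)/\kappa_+(\gamma)$.

*Monotonicity.* Take a configuration with positive gain at $\gamma$, and let $f=\hat q$. Put $V=\operatorname{Var}f>0$ and $C=\operatorname{Cov}(f,f')\in[-V,V]$. Equation (2) gives $-\operatorname{Cov}(f,\Omega_\pi')=V/\gamma-C$.

At a discount factor $\gamma_2>\gamma$, use the same $P$ and $\pi$ with $\mathcal Q=\operatorname{span}\{1,f\}$. By (6), the gain is multiplied by
$$\frac{V/\gamma-C}{V/\gamma_2-C}\ge\frac{1+1/\gamma}{1+1/\gamma_2}.$$
Taking suprema proves (c). ∎

### A.2 Stochastic Approximation Lemma

The following lemma combines the standard two-timescale argument [2] with the Poisson equation method [1]. We prove it because we need a local version as well as a global one.

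**Lemma A.1.** *Let $K\subset U$ be nonempty, closed and convex, and let $L(\theta)=\operatorname{dist}(\theta,K)^2$. Suppose that, for some $B>0$,*
$$\langle\theta-\Gamma_K\theta,h(\theta)\rangle<0\qquad\text{whenever }\theta\in U\text{ and }0<L(\theta)\le B.$$
*Then $L(\theta_t)\to0$ and $\omega_t-\omega(\theta_t)\to0$:*

*(i) almost surely, if $B>\max_UL$;*

*(ii) with high probability, if $L(\theta_0)<B$.*

*Proof.* Shifting the stepsizes by $T$ amounts to starting the algorithm at time $T$. Below, $C$ denotes constants independent of the starting time and point.

*Step 1: one-step bounds.* Put $z_t=(\theta_t,\omega_t)$, $X_t=(s_t,a_t,s_{t+1})$ and $e_t=|\omega_t-\omega(\theta_t)|^2$. The update directions are bounded, projections are nonexpansive, and $\omega(\cdot)$ is Lipschitz. Therefore
$$
\begin{aligned}
e_{t+1}&\le e_t+\alpha_tF_1(z_t,X_t)+C(\alpha_t^2+\beta_t),\\
L(\theta_{t+1})&\le L(\theta_t)+\beta_tF_2(z_t,X_t)+C\beta_t^2.
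\end{aligned}
$$
Here $F_1$ is twice the inner product of the critic direction with $\omega-\omega(\theta)$. Likewise, $F_2$ is twice the inner product of the actor direction with $\theta-\Gamma_K\theta$. Both are bounded and Lipschitz in $z$. For some $\mu>0$, their stationary means under $\pi_\theta$ satisfy
$$\bar F_1(z_t)\le-2\mu e_t,\qquad \bar F_2(z_t)\le2\langle\theta_t-\Gamma_K\theta_t,h(\theta_t)\rangle+C\sqrt{e_t}.\tag{9}$$

*Step 2: noise.* Let $(F,c_t)$ be either $(F_1,\alpha_t)$ or $(F_2,\beta_t)$. Let $P_\theta$ be the state transition matrix and $d_\theta$ its stationary law. The Poisson equation
$$\hat F(z,s)-P_\theta\hat F(z,s)=E[F(z,X)\mid s]-\bar F(z)$$
is solved by applying $(I-P_\theta+\mathbf 1d_\theta^\top)^{-1}$ to the right side. The solution is bounded and Lipschitz in $z$. Thus
$$F(z_t,X_t)-\bar F(z_t)=\xi_{t+1}+\hat F(z_t,s_t)-\hat F(z_t,s_{t+1}),$$
where the $\xi_t$ are bounded martingale differences.

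Let $N_T$ be the supremum of $|\sum_{t=j}^lc_t(F(z_t,X_t)-\bar F(z_t))|$ over $T\le j\le l$ and both choices of $F$. Apply Doob's inequality to the martingale part. Sum the rest by parts, using the monotonicity of $c_t$ and $|z_{t+1}-z_t|\le C\alpha_t$. This gives
$$E[N_T]\le C\big(\sqrt{S_T}+S_T\big),\qquad S_T=\sum_{t\ge T}\alpha_t^2.\tag{10}$$
Since $N_T$ is nonincreasing in $T$, it tends to zero a.s.

*Step 3: a deterministic fact.* Suppose that for $t\ge T$:

- $0\le x_{t+1}\le x_t-c_ty_t+n_t$, with $c_t>0$ and $\sum c_t=\infty$;
- $c_t|y_t|\le\epsilon$, and every sum of consecutive $n_t$ has absolute value at most $\epsilon$;
- $y_t\ge y>0$ whenever $d\le x_t\le D$;
- $\max(x_T,d)+2\epsilon\le D$.

Then $x_t\le D$ for all $t\ge T$, and $x_t\le d+2\epsilon$ whenever $y\sum_{j=T}^{t-1}c_j>D$.

To see this, argue by induction on $t$. If $x_j<d$ for some $j\in[T,t)$, summing from the last such $j$ gives $x_t\le d+2\epsilon$. Otherwise $0\le x_t\le x_T+\epsilon-y\sum_{j=T}^{t-1}c_j$. Both conclusions follow.

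*Step 4: descent.* Fix $B_0\in(0,B)$ and $d\in(0,B_0/3]$. We claim there is $\epsilon>0$ such that, for all $T$ beyond a deterministic bound,
$$L(\theta_T)\le B_0\ \text{ and }\ N_T\le\epsilon\quad\Longrightarrow\quad \max\{L(\theta_t),e_t\}\le3d\ \text{ for all large }t.\tag{11}$$

By compactness, there is $y>0$ such that $2\langle\theta-\Gamma_K\theta,h(\theta)\rangle\le-3y$ on $\{d\le L\le B\}$. Choose $d_1\in(0,d]$ with $C\sqrt{3d_1}\le y$, where $C$ is the constant in (9). Let $\epsilon=\min\{d_1,(B-B_0)/3\}$.

Apply Step 3 to $e_t$, with levels $d_1$ and $D=\operatorname{diam}(W)^2+3d_1$, and with $y_t=2\mu e_t-C(\alpha_t+\beta_t/\alpha_t)$. For large $T$ we have $y_t\ge\mu d_1$ whenever $e_t\ge d_1$. So $e_t\le3d_1$ from a time $T_1$ for which $\sum_{t=T}^{T_1-1}\alpha_t$ is bounded independently of $T$. Since $\beta_t/\alpha_t\to0$, the actor's movement before $T_1$ tends to zero as $T\to\infty$. Hence $L(\theta_{T_1})\le B_0+\epsilon$ for large $T$.

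Next apply Step 3 to $L(\theta_t)$ from time $T_1$, with levels $d$ and $B$, and with $y_t=-\bar F_2(z_t)-C\beta_t$. By (9), for large $T$ we have $y_t\ge y$ between these levels. This proves (11).

Once the conclusion of (11) holds, $L(\theta_t)\le B_0$ eventually. Since $N_T\to0$ a.s., we may reapply (11) at later times with arbitrarily small $d$, which gives convergence. For (i), take $B_0\ge\max_UL$, so that the premise of (11) holds a.s. for large $T$. For (ii), take $B_0\ge L(\theta_0)$. By (10) and Markov's inequality, the premise holds at the starting time with probability tending to one. ∎
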